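# Robust Priced Timed Automata with Integer Prices and a Fixed Perturbation: PSPACE-Complete with One Clock, Undecidable with Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust priced timed automaton, a controller tries to reach a target cheaply while the environment shifts each delay by at most $\delta$. The environment owns no location and never chooses an edge. Guha, Krishna, Manasa and Trivedi gave a triply exponential algorithm, which also covers games, for the case of a fixed $\delta$, one clock and no negative cycles. We study how far this can be improved for automata under the excess semantics.

With one bounded clock and numbers written in binary, the optimal-cost problem is PSPACE-complete. The lower bound holds for every fixed rational $\delta>0$, already for acyclic automata with positive prices and no resets. The upper bound allows negative cycles. With two clocks and prices of both signs, it is undecidable, for every rational $\delta>0$, whether the optimal cost is $0$ or $-\infty$. With three clocks and $0<\delta\le 1/2$, the strict threshold problem is undecidable for prices in $\{0,1\}$.

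## 1 Introduction

Priced timed automata model real-time systems in which waiting has a cost. Their optimal reachability problem is in PSPACE for any number of clocks [2]. With one clock it reduces to shortest paths, using the polynomially many regions of [11].

The problem becomes much harder when an opponent owns some of the locations. One-clock priced timed games are decidable [3, 14], in exponential time for non-negative prices [10, 15], and Fearnley, Ibsen-Jensen and Savani proved them PSPACE-hard [6]. Two-clock games are undecidable [5, 9]. When negative prices are allowed, the value of a game cannot in general be approximated [8].

Bouyer, Markey and Sankur [4] considered a much weaker opponent, which only perturbs the delays of the controller by at most $\delta$. They proved undecidability under their *excess* semantics, both for a fixed $\delta$ and, with ten clocks, in the limit $\delta\to0$. Guha, Krishna, Manasa and Trivedi [7] lowered ten to five. They also gave a triply exponential algorithm for one-clock robust games with a fixed $\delta$ and no negative cycles. Later decidability results, for divergent games [13] and for one-clock games [1], concern arbitrarily small perturbations.

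We ask whether the one-clock algorithm of [7] can be made efficient, or extended to a second clock, when perturbation is the *only* power of the environment. The lower bounds for games do not answer this, because they let the opponent choose edges. The modules of [7] that imitate such a choice use two spare clocks. To our knowledge, no hardness result beyond the unperturbed case has been published for one-clock robust automata, and no undecidability result with fewer than five clocks.

We show that the one-clock problem is PSPACE-complete. For automata, this replaces the triply exponential bound of [7] by a tight one and removes the restriction on cycles. We also show that the strategies considered in [7] may need exponentially many intervals. With two clocks the problem is undecidable, so for integer prices the boundary lies exactly between one clock and two. The two-clock reduction uses negative cycles. For prices in $\{0,1\}$ we need three clocks.

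Our one-clock lower bound borrows two ideas from [6]: truth assignments are peaks of a value function, and a slowly changing function carries information between peaks. The construction of [6] takes maxima of value functions, which requires an opponent who chooses edges. We use instead the fact that a perturbator who prefers long delays will give up part of a delay in order to land on a peak. The upper bound rests on a structural result: between two resets, the controller needs only polynomially many moves.

## 2 Preliminaries

We write $a^+=\max(a,0)$. A *valuation* $\nu$ assigns a non-negative real to each of finitely many clocks. A *guard* is a conjunction of constraints $x\bowtie k$, where $x$ is a clock, $k\in\mathbb Z$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

**Definition 1.** A *priced timed automaton* consists of

- a finite set $L$ of locations, with an initial location $\ell_0$ and prices $\eta:L\to\mathbb Z$;
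- a finite set of targets, disjoint from $L$, each target $\ell$ having a continuous piecewise affine *cost function* $f_\ell$ with rational data;
- finitely many edges $(\ell,g,r,\ell')$, where $\ell\in L$, $g$ is a guard, $r$ is a set of clocks to reset, and $\ell'$ is a location or a target.

Edges carry no cost, and all numbers are written in binary. As in [7], clocks are assumed bounded. For one clock we take this to mean that every guard bounds the clock from above.

We use two classical facts. Halting is undecidable for two-counter machines started with both counters at zero [12]. Truth of quantified Boolean formulas is PSPACE-complete [16], and by complementation this holds for a matrix in disjunctive normal form.

## 3 Robust Semantics

Fix $\delta>0$, and put $w=2\delta$ throughout. A *robust priced timed automaton* (RPTA) is a priced timed automaton played under the excess semantics [4, 7].

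In a state $(\ell,\nu)$, the controller proposes a delay $t\ge\delta$ and an edge $(\ell,g,r,\ell')$ such that $\nu+t$ satisfies $g$. The perturbator then picks $\xi\in[-\delta,\delta]$. The move costs $\eta(\ell)(t+\xi)$ and leads to $(\ell',(\nu+t+\xi)[r:=0])$. At a target the play ends and the cost function is added. A play that is infinite, or in which the controller has no move, costs $+\infty$.

For a state $s$, let $\mathrm{OptCost}^\delta(s)$ be the infimum over controller strategies of the supremum over perturbator strategies of the cost. We omit $s$ when it is $(\ell_0,\mathbf 0)$.

For a function $U$ from states to $[-\infty,+\infty]$, let $\mathcal BU$ equal the cost function at targets. At other states let

$$\mathcal BU(s)=\inf_{\text{proposals}}\ \sup_{\xi}\ \big(\text{cost of the move}+U(\text{next state})\big).$$

The following fact is standard; see [14] for exact games.

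**Lemma 2.** $\mathrm{OptCost}^\delta$ is a fixed point of $\mathcal B$. If $U\le\mathcal BU$, then $U\le\mathrm{OptCost}^\delta$.

*Proof.* The first claim follows by splitting off the first move. For the second, let $R<U(s)$ be real. The perturbator can answer every proposal so that the accumulated cost plus the current value of $U$ stays above $R$. Every resulting play costs more than $R$. ∎

An *$(\epsilon,N)$-acceptable* strategy [3, 7] for a one-clock RPTA is, in particular, $\epsilon$-optimal from every state. Moreover, each unit interval of clock values splits into $N$ intervals on which its cost from any given location is affine.

Our results are the following.

**Theorem 3.** Fix a rational $\delta>0$. From a two-counter machine one can compute a two-clock RPTA, with prices of both signs and zero cost functions, such that $\mathrm{OptCost}^\delta=-\infty$ if the machine halts and $\mathrm{OptCost}^\delta=0$ otherwise.

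**Theorem 4.** From a two-counter machine one can compute a three-clock RPTA, with prices in $\{0,1\}$ and zero cost functions, and integers $K,J$ with the following property. For every $\delta\in(0,\frac12]$, the machine halts if and only if $\mathrm{OptCost}^\delta<K+2J\delta$.

**Theorem 5.** Fix a rational $\delta>0$, and consider acyclic one-clock RPTA with positive prices, no resets and zero cost functions.

1. Deciding whether $\mathrm{OptCost}^\delta\le K$ for a given rational $K$ is PSPACE-hard.
2. For every $n$ there is such an RPTA, of size polynomial in $n$, in which every $(1,N)$-acceptable strategy has $N=\Omega(2^n)$.

**Theorem 6.** Given a rational $\delta>0$ and an RPTA with one bounded clock and arbitrary integer prices, $\mathrm{OptCost}^\delta$ is rational or infinite and can be computed in polynomial space.

Section 4 proves Theorems 3 and 4, Section 5 proves Theorem 5, and Section 6 proves Theorem 6.

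## 4 Undecidability with 2 Clocks

In [7] the controller simulates the machine and the perturbator checks the simulation. We exchange these roles: the perturbator writes each configuration into a perturbation, and the controller checks it. We first describe the simulation without clocks. Player 1 will be the controller and Player 2 the perturbator.

### 4.1 The test game

Encode counter values $i,j$ by $z=2^{-i}3^{-j}$. Checking zero tests on such an encoding by repeated multiplication is a known technique; see [5, 9]. The *multiplication game* has positions $(q,z)$ with $0<z\le1$, and five types of states $q$:

- $\mathrm{mult}(r;q')$, with $r\in\{2,3,\frac12,\frac13\}$, moves to $(q',rz)$, except that Player 2 loses if $rz>1$;
- at $\mathrm{and}(q',q'')$, Player 1 picks the next state;
- at $\mathrm{or}(q',q'')$, Player 2 picks the next state;
- at $\mathrm{one}$ the game ends, and Player 2 wins if and only if $z=1$;
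- at $\mathrm{halt}$, Player 2 loses.

Player 2 wins all infinite plays. Define states recursively by

$$Z=\mathrm{or}(\mathrm{one},\mathrm{mult}(3;Z)),\qquad E=\mathrm{or}\big(\mathrm{one},\mathrm{or}(\mathrm{mult}(2;E),\mathrm{mult}(3;E))\big).$$

Plays from these states are finite. Player 2 wins from $(Z,z)$ exactly when $z=3^{-j}$, and from $(E,z)$ exactly when $z=2^{-i}3^{-j}$, for some $i,j\in\mathbb N$.

An increment of the first counter becomes $\mathrm{mult}(\frac12;q')$. The instruction "if it is zero go to $q'$, else decrement it and go to $q''$" becomes

$$\mathrm{or}\big(\mathrm{and}(Z,q'),\ \mathrm{mult}(2;\mathrm{and}(E,q''))\big).$$

The second counter is symmetric. Start at the first instruction with $z=1$. Player 2 loses after any wrong branch, so Player 2 wins if the machine does not halt, and Player 1 wins if it does. In the latter case, König's lemma shows that a winning strategy has a finite tree of plays.

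The *test game* has positions $(q,u)$ with $u$ real, the intended value being $u=z/4$. In each round Player 2 names a real $c$. Player 1 then either stops with one of the *tests* of $q$, which are functions of $(u,c)$, or moves to $(q',c)$ for an available successor $q'$.

Let $\kappa=\frac1{20}$. Every state has the tests $0$ and $\kappa(\frac14-c)$. The remaining tests and the successors are as follows.

- An *affine state* with map $\varphi$ has the tests $\pm\kappa(c-\varphi(u))$, and all its successors are available. The state $\mathrm{mult}(r;q')$ is affine with $\varphi(u)=ru$, and $\mathrm{and}(q',q'')$ is affine with $\varphi(u)=u$.
- The state $q=\mathrm{or}(q',q'')$ has the tests $\kappa(\frac14\pm(u+c))$ and the *gap test* $|u+c|-\frac14$. Its successor $q^+$ is available if $u+c\ge0$, and its successor $q^-$ if $u+c\le0$. These are new affine states with maps $\varphi(u)=-u\pm\frac14$, leading to $q'$ and $q''$ respectively.
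- The state $\mathrm{one}$ has the test $\kappa(u-\frac14)$, and $\mathrm{halt}$ has the test $-\kappa$. Neither has a successor.
- The game begins in a new affine state $\mathrm{start}$ with $\varphi=\frac14$, leading to the first instruction. Nothing at this state depends on $u$.

Every test other than the gap test is affine:

$$e(u,c)=\alpha u+\beta c+\gamma,\qquad |\alpha|\le3\kappa,\quad|\beta|,|\gamma|\le\kappa. \tag{1}$$

**Lemma 7.**

(a) If the machine does not halt, Player 2 can play so that always $c\in[-\frac12,\frac14]$, all tests are non-negative, and $|u+c|=\frac14$ at or-states.

(b) If the machine halts, there are $\varepsilon>0$ and a strategy of Player 1 that eventually stops with a test of value at most $-\varepsilon$. This holds even if Player 2 may change $u$ by at most $\varepsilon$ before each round.

*Proof.* (a) Player 2 follows a winning strategy of the multiplication game. It names $\varphi(u)$ at affine states, $-u\pm\frac14$ at or-states according to its choice, and $0$ at $\mathrm{one}$. The states $q^\pm$ restore the previous value of $u$.

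(b) Player 1 stops as soon as some test is at most $-\varepsilon$. Otherwise it follows a winning strategy of the multiplication game, reading the choices of Player 2 from the sign of $u+c$.

If Player 1 does not stop at an affine state or an or-state, then $c$ is within $20\varepsilon$ of $\varphi(u)$ or of $-u\pm\frac14$, respectively. Hence an error $\theta$ in $u$ grows to at most $3\theta+21\varepsilon$ in one round. The tree of plays is finite, and at each leaf some test is strictly negative at the exact values. For small enough $\varepsilon$, that test is at most $-\varepsilon$ at the actual values. ∎

### 4.2 Round module and payment module

Choose an integer $h\ge1$ such that $W=hw$ is an integer. We use rational prices, since multiplying all prices by a common denominator preserves the values $0$ and $-\infty$. The clocks are $x$ and $y$. Every module also has a copy in which their names are exchanged.

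**Round module.** For each state $q$ there is a path

$$N_q\xrightarrow{\,y=W\,}M_q\xrightarrow{\,y=2W\,}D_q^1\longrightarrow\cdots\longrightarrow D_q^h .$$

The price is $-W/(W-\delta)$ at $N_q$, $0$ at $M_q$, and $1$ at each $D_q^i$. Every edge leaving a location $D_q^i$ has the guard $y\le4W$. The edges leaving $D_q^h$ are the following.

- For each successor $q'$, an edge resets $x$ and enters $N_{q'}$ in the other copy. For $q^+$ it has the additional guard $x\ge6W$, and for $q^-$ the additional guard $x\le6W$.
- For each affine test $e$, an edge enters the payment module of $e$.
- For the gap test, an edge with the additional guard $x\ge6W$ enters the payment module of $u+c-\frac14$.

The initial location is $N_{\mathrm{start}}$. A round module is always entered with $y=0$ and $x=a$, where $0\le a\le4W+\delta$. Let $y_{\rm out}$ be the value of $y$ on leaving $D_q^h$, after the perturbation. Define $u$ and $c$ by

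$$a=3W+(u+\tfrac14)w,\qquad y_{\rm out}=3W+(c+\tfrac14)w .$$

Thus the $c$ of one round is the $u$ of the next.

Write the perturbation on the edge leaving $M_q$ as $(c_0+\frac14)w$. The perturbator can choose any $c_0\in[-\frac34,\frac14]$. Over the $h$ moves from the locations $D_q^i$, let $\theta w$ be the total excess of the proposed delays over $\delta$. Let $dw$ be the total amount by which the perturbations fall short of $+\delta$. These moves last $W+(\theta-d)w$, and the stay at $N_q$ costs at most $-W$. Hence

$$c=c_0+\theta-d,\qquad\text{cost of the round}\le(\theta-d)w, \tag{2}$$

with equality if the perturbation at $N_q$ is $-\delta$. If the last perturbation is $+\delta$, the guard leaving $D_q^h$ was evaluated at

$$x=a+y_{\rm out}-\delta=6W+(u+c)w. \tag{3}$$

**Payment module.** For $e=\alpha u+\beta c+\gamma$, take the path

$$P_1\xrightarrow{\,y=5W\,}P_2\xrightarrow{\,x=11W\,}P_3\xrightarrow{\,x=13W\,}$$

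with prices $-\beta$, $-\alpha$ and $r$. The last edge comes in two versions. One enters the target, and the other resets both clocks and returns to $N_{\mathrm{start}}$.

All three delays are forced. They are at least $\delta$ because $a,y_{\rm out}\le4W+\delta$. With perturbations $\xi_1,\xi_2,\xi_3$, the cost is

$$-\beta(5W+\xi_1-y_{\rm out})-\alpha(6W-a+\xi_2-\xi_1)+r(2W+\xi_3-\xi_2).$$

Its maximum is

$$w(\alpha u+\beta c)+C+2Wr+\delta(|\alpha+r|+|r|),$$

where the rational $C$ does not depend on $u$, $c$ or $r$. Since $W>\delta$, this is an increasing piecewise affine bijection in $r$. We choose the rational $r$ for which the maximum equals $w\,e(u,c)$.

### 4.3 Complete Reduction

*Proof of Theorem 3.* A *pass* is a part of a play from $N_{\mathrm{start}}$ to the end of the next payment module.

*Suppose that the machine does not halt.* The perturbator plays $-\delta$ at each $N_q$ and $+\delta$ at each $D_q^i$, and maximises the cost in payment modules. Let $S$ be the sum of the numbers $\theta$ so far in the current pass. By (2), a pass that ends in the payment module of $e$ costs $w(S+e(u,c))$. We show that the perturbator can ensure $e(u,c)\ge-S$.

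While $S<\frac14$, the perturbator follows a play of the test game given by Lemma 7(a), with values $u^*,c^*$, and chooses $c_0=c^*$. Then $u-u^*$ and $c-c^*$ are non-negative, with sum at most $S$. At an or-state, $u+c$ therefore has the same strict sign as $u^*+c^*=\pm\frac14$.

By (3), the controller can only take the successor available in the test game. It can take the edge of the gap test only if $u^*+c^*=\frac14$, and then $u+c-\frac14\ge0$. For an affine test, (1) gives $e(u,c)\ge e(u^*,c^*)-S\ge-S$.

Once $S\ge\frac14$, the perturbator chooses $c_0=0$ in the remaining rounds of the pass. We have $|c|\le\frac12+S$, and $|u|\le\frac12+S$ at all states other than $\mathrm{start}$. The guard of the gap test gives $u+c-\frac14\ge-\frac14\ge-S$. By (1), every affine test is at least $-\kappa(3+4S)\ge-S$.

So every pass has non-negative cost. The controller can secure cost at most $0$ by proposing minimal delays and using the test $0$ in the first round. Hence $\mathrm{OptCost}^\delta=0$.

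*Suppose that the machine halts.* Take $\varepsilon$ from Lemma 7(b). The controller proposes $\delta$ at every $D_q^i$, with one exception described below. At $D_q^h$, let $\hat c$ be the value that $c$ would take after the delay $\delta$ and the perturbation $+\delta$. The controller treats $\hat c$ as the number named by Player 2.

With delay $\delta$, guards are evaluated at $x=6W+(u+\hat c)w$ and $y\le3W$, so the available successors are enabled. If the last perturbation falls short by $d'w$, then $c=\hat c-d'$, and by (2) the round costs at most $-d'w\le0$.

If a round ends in a successor with $d'>\varepsilon$, the controller ends the next round with the test $0$. The pass then costs at most $-\varepsilon w$. Otherwise the controller follows Lemma 7(b), and eventually selects a test of value at most $-\varepsilon$ at $(u,\hat c)$.

- For an affine test $e$, the last round and the payment cost at most $w(e(u,\hat c-d')-d')\le w\,e(u,\hat c)$.
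- For the gap test we have $|u+\hat c|<\frac14$. The controller proposes $\delta+\theta w$ with $\theta=(-u-\hat c)^+$, which satisfies both guards. The last round and the payment cost at most $w(2\theta+u+\hat c-\frac14)=w(|u+\hat c|-\frac14)$.

Every pass thus costs at most $-\varepsilon w$. The controller can make any number of passes before entering the target, so $\mathrm{OptCost}^\delta=-\infty$. ∎

### 4.4 Prices in $\{0,1\}$

*Proof of Theorem 4.* Now $w\le1$. Each state $q$ has a location $D_q$ of price $0$, entered with

$$x_1=2+(u+c)w,\qquad x_2=1+cw,\qquad x_3=0,\qquad u,c\in[-\tfrac12,\tfrac12].$$

The edge to a successor has the guard $x_3=1$ and resets $x_1$. For $q^+$ we add $x_1\ge3$, and for $q^-$ we add $x_1\le3$. After a perturbation $c'w$, the clocks $(x_2,x_3,x_1)$ have the displayed form for the pair $(c,c')$. Three copies of each location handle this rotation.

The location $D_{\mathrm{start}}$ is reached at price $0$ by an edge with guard $x_1=1$ resetting $x_2$, followed by an edge with guard $x_2=1$ resetting $x_3$. So the automaton plays the test game exactly, with the perturbator naming numbers in $[-\frac12,\frac12]$.

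For each test, an edge with guard $x_3=1$ enters a path without resets that ends in the target. We split the gap test into the two affine tests $\pm(u+c)-\frac14$, with additional guards $x_1\ge3$ and $x_1\le3$ respectively.

Measure time from the entry to $D_q$. The guards $x_3=k$, $x_2=k+1$ and $x_1=k+2$ hold at times $k$, $k-cw$ and $k-(u+c)w$. Along the path we use only such guards, increasing $k$ by at least $4$ on each edge. Prices alternate between $0$ and $1$, starting with $0$.

The perturbator maximises the cost by entering each location of price $1$ early by $\delta$ and leaving it late by $\delta$. Depending on its two guards, such a location then costs an integer, plus $w$, plus our choice of $0$, $\pm uw$ or $\pm cw$.

For every test, $240e=\alpha u+\beta c+\gamma$ has integer coefficients. Fix a large integer $J$ and use $J+\gamma$ locations of price $1$. Of these, $|\alpha|$ contribute $\operatorname{sgn}(\alpha)uw$, another $|\beta|$ contribute $\operatorname{sgn}(\beta)cw$, and the rest contribute $0$. Lengthen one stay so that the integers add up to the same $K$ for all tests. The maximal cost of the path is then $K+Jw+240w\,e(u,c)$.

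The construction does not depend on $\delta$, and Lemma 7 gives the theorem. ∎

## 5 Hardness of One-clock RPTA

We prove Theorem 5 by two transformations. The first turns a quantified Boolean formula into a program that manipulates functions. The second turns this program into an RPTA.

A *bump* is a $3$-Lipschitz function $g:\mathbb R\to\mathbb R_{\ge0}$ that vanishes outside $(-\frac34,\frac14)$. For $a<b$ and $\sigma>0$, define the *tooth*

$$\tau_{a,b,\sigma}(z)=\big(\min(\sigma(z-a),\,b-z)\big)^+ .$$

A *bump program* is a straight-line program with the single input $\tau_{-3/4,\,1/4,\,3}$ and the operations

$$\max(g,g'),\qquad(g-\beta)^+,\qquad L_\sigma g(z)=\inf_{z'\le z}\big(g(z')+\sigma(z-z')\big),$$

where $\beta,\sigma\in(0,1]$ are rational. Each operation maps bumps to bumps. Bumps will be *subtracted* from costs, so $\max$ is a choice of the controller. The pointwise minimum of two bumps is not an available operation.

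### 5.1 Transformation 1: formula to bump program

Let $\Omega$ be a finite set whose points are at least $b-a$ apart. The *comb* $[\Omega;a,b,\sigma]$ is the function $z\mapsto\max_{m\in\Omega}\tau_{a,b,\sigma}(z-m)$. For $\sigma'\le\sigma$ and $a+\beta/\sigma<b-\beta$, we have

$$L_{\sigma'}[\Omega;a,b,\sigma]=[\Omega;a,b,\sigma'],\qquad([\Omega;a,b,\sigma]-\beta)^+=[\Omega;a+\beta/\sigma,\,b-\beta,\,\sigma]. \tag{4}$$

The second identity is immediate. For the first, let $z$ lie under a tooth. The comb vanishes at the left end of this tooth, so earlier points do not matter. The tooth is concave on its support, so the infimum is attained at its left end or at $z$.

Put $\sigma_i=16^{-i}$, $d_0=1$ and $d_{i+1}=\sigma_{i+1}d_i$. A word $\pi\in\{0,1\}^i$ has the *marker* $m(\pi)=-\sum_{j\le i}\pi_jd_j$. Markers of distinct words of length $i$ are at least $d_i$ apart. A *subcube* is a product $C\subseteq\{0,1\}^i$ of non-empty subsets of $\{0,1\}$. Define

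$$K_i(C)=[\,m(C);\ -\tfrac34d_i,\ 4d_{i+1},\ \sigma_i\,].$$

**Lemma 8.** The comb $K_i(C)$ has a bump program with $O(i+1)$ operations. So does $[m(C);a,b,\sigma_{i+1}]$, for all rationals $-2d_{i+1}\le a<b\le d_{i+1}$.

*Proof.* We first obtain the second comb from $K_i(C)$. Put $\alpha=a+\frac34d_i$ and $\beta=4d_{i+1}-b$. Then $\alpha\in[\frac12d_i,d_i]$ and $\beta\in[3d_{i+1},6d_{i+1}]$, so

$$\sigma_{i+1}\le\beta/\alpha\le12\sigma_{i+1}\le\sigma_i .$$

By (4), it suffices to apply $L_{\beta/\alpha}$, subtract $\beta$, and apply $L_{\sigma_{i+1}}$.

The comb $K_0$ is $L_1$ applied to the input. Next, take $(a,b)$ to be $(-\frac34d_{i+1},4d_{i+2})$, or its translate by $-d_{i+1}$. This turns $K_i(C)$ into $K_{i+1}(C\times\{0\})$ or $K_{i+1}(C\times\{1\})$. The maximum of these two combs is $K_{i+1}(C\times\{0,1\})$. ∎

**Lemma 9.** Given a quantified Boolean formula with a matrix in disjunctive normal form, one can compute in polynomial time a rational $\gamma_0>0$ and a bump program for a function $G_0$ with the following property. If the formula is true then $G_0(0)\ge\gamma_0$, and otherwise $G_0(0)=0$.

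*Proof.* Let there be $n$ variables, numbered from the outermost quantifier. We may assume that the matrix is a non-empty union of subcubes of $\{0,1\}^n$. Call $\pi\in\{0,1\}^i$ *true* if the formula left after assigning $\pi$ to the first $i$ variables is true. Put

$$\rho_n=d_{n+1},\qquad\gamma_n=\sigma_n\rho_n,\qquad\rho_i=\rho_{i+1}/2,\qquad\gamma_i=\gamma_{i+1}\rho_i .$$

Note that $\gamma_i\le\sigma_n\rho_i$. For $i=n,\dots,0$ we construct $G_i$ such that, for every $\pi\in\{0,1\}^i$:

- if $\pi$ is false, then $G_i(m(\pi))=0$;
- if $\pi$ is true, then $G_i\ge\gamma_i$ within distance $\rho_i$ of $m(\pi)$.

Let $G_n$ be the maximum of the combs $K_n(C)$ over the terms $C$ of the matrix. Each tooth vanishes at all other markers. It is at least $\sigma_n\rho_n$ within distance $\rho_n$ of its own marker, as required.

Given $G_{i+1}$, write $d,\rho,\gamma$ for $d_{i+1},\rho_{i+1},\gamma_{i+1}$, and let $\Omega=m(\{0,1\}^i)$. Lemma 8 provides the *bridge*

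$$B=\begin{cases}[\Omega;-d,0,\sigma_{i+1}]&\text{if variable } i+1\text{ is universal},\\ [\Omega;-d,d,\sigma_{i+1}]&\text{if it is existential}.\end{cases}$$

Put

$$H=\big(L_\gamma\max(G_{i+1},B)-\gamma d\big)^+ .$$

Let $G_i=H$ in the universal case and $G_i=\max(H,G_{i+1})$ in the existential case. Fix $\pi$ and write $m=m(\pi)$, so that $m(\pi0)=m$ and $m(\pi1)=m-d$.

*Suppose that $\pi$ is false.* The bridge vanishes at $m-d$, and in the universal case also at $m$. In either case, $\max(G_{i+1},B)$ therefore vanishes at one of these two points. Hence $H(m)=0$. In the existential case $\pi0$ is false, so $G_{i+1}(m)=0$ as well.

*Suppose that $\pi$ is true.* If the variable is existential and $\pi0$ is true, the claim follows from $G_i\ge G_{i+1}$. Otherwise $\pi1$ is true, and in the universal case so is $\pi0$.

Under a tooth of the bridge, at distance at least $\rho$ from its ends, we have $B\ge\sigma_{i+1}\rho\ge\gamma$. Also $2\rho\le d$. Together with the bounds on $G_{i+1}$, this gives

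$$\max(G_{i+1},B)\ge\gamma\quad\text{on }[m-d-\rho,\ m+\rho].$$

Let $|z-m|\le\rho/2$, and consider the infimum defining $L_\gamma$ at $z$. A point $z'\in[m-d-\rho,z]$ contributes at least $\gamma\ge\gamma(d+\rho/2)$. An earlier point contributes at least $\gamma(z-z')\ge\gamma(d+\rho/2)$. Hence $H(z)\ge\gamma\rho/2=\gamma_i$.

The program has polynomially many operations, and its parameters have $O(n^3)$ bits. ∎

### 5.2 Transformation 2: bump program to RPTA

**Lemma 10.** Fix a rational $\delta>0$ and $j\in\{0,1\}$. From a bump program for $G$ one can compute in polynomial time an RPTA as in Theorem 5, an integer $\lambda>0$ and a rational $C$ such that

$$\mathrm{OptCost}^\delta(\ell_0,x)=C-\lambda x-\lambda w\,G(x/w-j)\qquad(0\le x\le w).$$

*Proof.* Let $W$ be a positive integer that is a multiple of $w$. The integers $\lambda$ and $T$ will be chosen at the end, and $M=T+2W$.

Every location has a *depth*. There are two locations of depth $0$, each with one edge to the target:

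- $A$ has price $4\lambda$ and guard $T\le x\le M$;
- $Z$ has price $\lambda$ and guard $x=M$.

A location of depth $k>0$ has a rational parameter $\sigma>0$ and price $\lambda(1+\sigma)$. Its edges have the guard $x\le M$ and lead to depth $k-1$.

At a location $\ell$ of depth $k$, define the normalised time and cost by

$$z=\frac{x-T}{w}+k,\qquad\hat F_\ell(z)=\frac{\mathrm{OptCost}^\delta(\ell,x)+\lambda(x-T)}{\lambda w}.$$

For $x\le M-\delta$, the optimal costs at $A$ and $Z$ are $4\lambda(w+(T-\delta-x)^+)$ and $\lambda(M+\delta-x)$. For larger $x$ they are $+\infty$. The two finite expressions normalise to

$$F_A(z)=\tfrac{17}4-\min\big(3(z+\tfrac34),\ \tfrac14-z\big),\qquad F_Z(z)=2W/w+\tfrac12 .$$

For locations of positive depth, define $F_\ell$ on all of $\mathbb R$ by

$$F_\ell(z)=\min_{\ell\to\ell'}\ \inf_{y\ge z}\ \sup_{y-1\le z'\le y}\big(\sigma(1+z'-z)+F_{\ell'}(z')\big). \tag{5}$$

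This is the Bellman equation for $\hat F_\ell$ with the guard $x\le M$ ignored. The variable $y$ corresponds to the delay $\delta+(y-z)w$. We evaluate the term of one edge in two cases.

(i) Suppose that $F_{\ell'}$ is $3$-Lipschitz and $\sigma\ge3$. The expression in (5) is non-decreasing in $z'$. So the term equals $\sigma+F_{\ell'}(z)$, and $y=z$ is optimal.

(ii) Suppose that $F_{\ell'}=c-g$ for a constant $c$ and a bump $g$. Every closed interval of length $1$ contains a zero of $g$. Hence the infimum defining $L_\sigma g(y)$ may be restricted to $[y-1,y]$, and the supremum in (5) equals

$$\sigma+c+\sigma(y-z)-L_\sigma g(y).$$

Since $L_\sigma g(y)\le L_\sigma g(z)+\sigma(y-z)$, the choice $y=z$ is again optimal. The term equals $\sigma+c-L_\sigma g(z)$.

Say that $\ell$ *represents* $g$ if $F_\ell=c-g$ for a known rational $c$. Then $Z$ represents $0$, and (ii) implements $L_\sigma$.

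By (i), putting a new location in front of another increases the depth by one and adds any chosen constant $\sigma\ge3$. So any two locations can be padded to a common depth, with any prescribed difference between the added constants. A further location with $\sigma=3$ and an edge to each then takes the minimum of their functions.

Applied to representatives of $g$ and $g'$, this yields $\max(g,g')$. Applied to a representative of $g$ and to $Z$, it yields $(g-\beta)^+$. Applied to $A$ and $Z$, it yields the input tooth.

We obtain a location $\ell_0$ representing $G$, using polynomially many locations. Their parameters have polynomial magnitude and are integer combinations of $\frac14$ and the parameters of the program. Let $\lambda$ be a common denominator. Pad $\ell_0$ to a depth $D$ for which $T=(D+j)w$ is an integer.

It remains to account for the guards. They only restrict the controller, so $\hat F_\ell\ge F_\ell$. For $z\le1$ the optimal choice $y=z$ is allowed, and it leads to $z'\le1$. Induction on the depth gives $\hat F_\ell(z)=F_\ell(z)$ for $z\le1$. At $\ell_0$ we have $z=x/w-j$, which proves the lemma. ∎

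*Proof of Theorem 5.* For part 1, combine Lemma 9 with Lemma 10 for $j=0$. The formula is true if and only if $\mathrm{OptCost}^\delta\le C-\lambda w\gamma_0$.

For part 2, apply Lemma 10 with $j=1$ to $G=K_n(\{0,1\}^n)$. On $[0,w]$, the optimal cost is an affine function minus a comb that has $2^n-1$ complete teeth with disjoint closed supports. Multiply all prices by an integer, of polynomially many bits, so that these teeth have height at least $2$.

The cost of a $1$-optimal strategy cannot be affine on the closed support of any of these teeth. As $[0,w]$ meets at most $\lceil w\rceil+1$ unit intervals, $N=\Omega(2^n)$. ∎

## 6 Solving One-clock RPTA in Polynomial Space

Let $n=|L|$. We describe a move from $(\ell,x)$ as follows. The controller picks $y\ge x$ and an edge *enabled at* $y$, meaning that $y+\delta$ satisfies its guard. The perturbator picks $s\in[0,w]$, and the edge is taken at clock value $y+s$.

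### 6.1 Removing the resets

Let $v\in[-\infty,+\infty]^L$. Redirect each resetting edge into $\ell'$ to a new target with a constant cost function. The constant is $v_{\ell'}$ if $\ell'\in L$, and $f_{\ell'}(0)$ if $\ell'$ is a target. This gives a reset-free RPTA $\mathcal A_v$.

In $\mathcal A_v$, put $V^k_\ell=f_\ell$ at targets. For $\ell\in L$, put $V^0_\ell=+\infty$ and

$$V^{k+1}_\ell(x)=\min_{e:\ell\to\ell'}\ \inf_{\substack{y\ge x\\ e\text{ enabled at }y}}\ \sup_{0\le s\le w}\big(\eta(\ell)(y+s-x)+V^k_{\ell'}(y+s)\big). \tag{6}$$

These functions are non-increasing in $k$. Since the controller may wait,

$$V^k_\ell(x)\le\eta(\ell)\theta+V^k_\ell(x+\theta)\qquad(\ell\in L,\ \theta\ge0). \tag{7}$$

Let $\Gamma$ consist of $0$, the breakpoints of the cost functions, and the non-negative numbers $k-\delta$ for guard constants $k$. No edge is enabled beyond $\max\Gamma$. On the open interval between two consecutive points of $\Gamma$, each edge is enabled everywhere or nowhere, and each cost function is affine or an infinite constant.

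### 6.2 A polynomial bound on the number of moves

Fix consecutive points $a<b$ of $\Gamma$. A *run* is a finite sequence of *waits* and *jumps*, each paid at the price of the current location. A wait has any non-negative duration. A jump follows an edge enabled on $(a,b)$ and lasts exactly $w$.

A run inside $L$ has a *shortcut*, which uses the cheapest-location idea of [3]. Choose a visit to a cheapest location of the run. Erase all waits, and erase all loops before and after this visit. Spend the saved time in a single wait at this visit. The shortcut has the same first and last states, costs no more, and keeps at most $2n$ of the jumps.

Let the *rank* of $\ell\in L$ be the number of locations of price at least $\eta(\ell)$. Put $\Delta=(2n+4)w$ and $X_j=b-j\Delta$. The next lemma says that, far from $b$, the controller can do as well as if the perturbation were known to be $+\delta$.

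**Lemma 11.** Let $\ell$ have rank $j$, let the edge $\ell\to\ell'$ be enabled on $(a,b)$, and let $a<x\le X_j$. Then, for all $k$,

$$V^{k+1}_\ell(x)\le\eta(\ell)w+V^k_{\ell'}(x+w). \tag{8}$$

*Proof.* We use induction on $j$. Put $p=\eta(\ell)$ and $u=x+w$. We may assume that $V^k_{\ell'}(u)<+\infty$. Let $R>V^k_{\ell'}(u)$ be real. It suffices to prove one of the following statements:

- (E) $V^k_{\ell'}(u-\theta)\le R+p\theta$ for all $\theta\in[0,w]$;
- (L) $V^k_{\ell'}(u+\theta)\le R-p\theta$ for all $\theta\in[0,w]$.

Indeed, choosing $y=x$ in (6) under (E), or $y=u$ under (L), gives $V^{k+1}_\ell(x)\le pw+R$.

Put $Y=X_{j-1}-2w$, so that $u\le Y-(2n+1)w$. We build a run from $(\ell',u)$ whose current state $(m,t)$, cost $C$ and number of jumps $i$ satisfy

$$C+V^{k-i}_m(t)<R .$$

If $m\in L$, this inequality implies $i<k$. We pick an edge and a time $y$ in (6) that witness it, wait until $y$, and jump. The inequality holds throughout the wait and after the jump.

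We stop at the first moment at which $m$ is a target, or $\eta(m)\le p$, or $t\ge Y$. Then $t<Y+w$.

All jumps of this run start in $[u,Y)$, from locations of price greater than $p$. These locations have rank less than $j$. By induction, (8) holds for the edges of the run at all times in $(a,X_{j-1}]$.

Consider another run that uses only these edges at such times and has at most $i$ jumps. If it goes from $(\ell',u')$ to $(m,t')$ at cost $C'$, then (7) and (8) give

$$V^k_{\ell'}(u')\le C'+V^{k-i}_m(t').$$

We apply this in three cases.

1. *$m\in L$ and $\eta(m)\le p$.* Start the run $\theta$ earlier and add a wait of length $\theta$ at $m$. This gives (E).
2. *$m$ is a target.* The interval $[t-w,t+w]$ lies in $(a,b)$. If $f_m$ is $-\infty$ there, or has slope at least $-p$, shifting the run $\theta$ earlier gives (E). Otherwise shifting it $\theta$ later gives (L).
3. *Neither case applies.* Then $t\ge Y$, and all locations of the run have price greater than $p$. The run lasts at least $(2n+1)w$, so the wait in its shortcut lasts at least $w$. Start the shortcut $\theta$ later and shorten this wait by $\theta$. This gives (L). ∎

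**Lemma 12.** Let $h=9n^3|\Gamma|+1$. For every $v$ we have $V^{h+1}=V^h$.

*Proof.* Suppose that $V^{h+1}_{m_0}(x_0)<R<V^h_{m_0}(x_0)$. We build a play with states $(m_i,x_i)$ and accumulated costs $C_i$, for $0\le i\le h$, such that

$$V^{h+1-i}_{m_i}(x_i)<R-C_i<V^{h-i}_{m_i}(x_i). \tag{9}$$

In particular, no $m_i$ is a target.

For $i<h$, choose an edge and a time $y_i$ witnessing the left inequality. Every $s\in[0,w]$ then preserves the left inequality, and by (6) some $s$ preserves the right one. We can, and do, choose $s=w$ in two situations:

- when $\eta(m_{i+1})\le\eta(m_i)$, because by (7) the supremum in (6) is then attained at $s=w$;
- when the move is *far*, meaning that $y_i\in(a,b-n\Delta]$ for consecutive points $a<b$ of $\Gamma$, by (7) and Lemma 11.

Prices cannot increase strictly $n$ times in a row. Hence $y_{i+n}\ge y_i+w$. A move that is not far has $y_i\in[b-n\Delta,b]$ for some $b\in\Gamma$. For each $b$, there are therefore at most $n(n(2n+4)+1)$ such moves.

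The far moves belonging to one interval $(a,b)$ are consecutive, say $i,\dots,i+r-1$. They form a run from $(m_i,y_i)$ to $(m_{i+r},x_{i+r})$. If $r>2n$, its shortcut has at most $r-1$ jumps, all starting in $[y_i,y_{i+r-1}]$. Then (7), Lemma 11 and the left inequality of (9) give

$$V^{h-i}_{m_i}(x_i)\le C_{i+r}-C_i+V^{h+1-i-r}_{m_{i+r}}(x_{i+r})<R-C_i .$$

This contradicts the right inequality of (9), so $r\le2n$.

In total the play has at most $|\Gamma|(2n^3+4n^2+3n)<h$ moves, a contradiction. ∎

Define $\Phi(v)_\ell=V^h_\ell(0)$, computed in $\mathcal A_v$, and let $v^*_\ell=\mathrm{OptCost}^\delta(\ell,0)$.

**Lemma 13.** The vector $v^*$ is the greatest $v$ with $v\le\Phi(v)$, and $\Phi(v^*)=v^*$.

*Proof.* By Lemma 12, $V^h$ satisfies the Bellman equation of $\mathcal A_v$. If $v\le\Phi(v)$, it follows that $V^h\le\mathcal BV^h$ in the original RPTA. Lemma 2 then gives $v\le\Phi(v)\le v^*$.

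Conversely, $\mathrm{OptCost}^\delta$ satisfies the Bellman equation of $\mathcal A_{v^*}$ and is at most $V^0$. By induction it is at most $V^h$. So $v^*\le\Phi(v^*)$, and the first part gives equality. ∎

### 6.3 Solving the reset-free RPTA

Rescale time and cost so that $\delta$, the points of $\Gamma$, and the slopes and intercepts of the original cost functions are integers. Let $\Sigma$ consist of $0$, these slopes and the negated prices. Let $Q$ be the product of all positive differences of elements of $\Sigma$. Let $\Lambda\ge2$ bound the absolute values of $w$, the intercepts and the elements of $\Gamma\cup\Sigma$.

A *$k$-form* is an affine function of the finite entries of $v$ whose coefficients, including the constant, are multiples of $Q^{-k}$ of absolute value at most $(10\Lambda^2)^{k+1}$. For $k\le3h$ these coefficients have polynomially many bits.

For a given $v$, call a function on $\mathbb R_{\ge0}$ *$k$-simple* if values of $k$-forms cut its domain into points and open intervals with the following property. On each piece, the function is either an infinite constant or $\sigma x+c$, where $\sigma\in\Sigma$ and $c$ is the value of a $k$-form.

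**Lemma 14.** Each $V^k_\ell$ is $3k$-simple. If the finite entries of $v$ are rational, $\Phi(v)$ can be computed in space polynomial in the sizes of the input and of $v$.

*Proof.* Equation (6) consists of a supremum, an infimum and a minimum. We show that each of these turns $k$-simple functions into a $(k+1)$-simple one.

Let $p=\eta(\ell)$. Cut the axis at $t$ and $t-w$, where $t$ ranges over $\Gamma$ and the old cut points. On each piece, the result is the maximum or minimum of finitely many lines and infinite constants. Each line comes from an end of the moving range, or from a value or one-sided limit at a point $t$.

The slope of such a line lies in $\Sigma$. Its intercept has the form $c$, $c+(p+\sigma)w$ or $c+(p+\sigma)t$. Two lines of different slopes cross at the difference of their intercepts divided by a difference of elements of $\Sigma$. All these numbers are values of $(k+1)$-forms.

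Now let $Q_0$ be a common denominator of the finite entries of $v$, and put $\mu=1/(Q^{3h}Q_0)$. Every function in the recursion for $V^h$ is affine or an infinite constant on each open cell of the grid $\mu\mathbb Z$. Its one-sided limits at grid points can thus be extrapolated from two points of $\frac\mu3\mathbb Z$ in the adjacent cell.

We evaluate these functions recursively at points of $\frac\mu3\mathbb Z$. Every supremum or infimum ranges over a bounded interval. We find it by scanning the ends of the interval, its grid points and the one-sided limits, keeping only the best value so far. The recursion has depth $3h$, and each level stores polynomially many bits. ∎

### 6.4 Restoring the resets

*Proof of Theorem 6.* We first show that the finite entries of $v^*$ are rationals with polynomially many bits. Keep its infinite entries fixed, and let the others vary over the reals.

The map $\Phi$ is monotone, and adding $t\ge0$ to all entries of $v$ increases each entry of $\Phi(v)$ by at most $t$. So the entries of $\Phi$ that are infinite at $v^*$ stay the same, and the others are finite and continuous. By Lemma 14, each finite entry equals, at each $v$, the value of one of the finitely many $3h$-forms.

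Let $P$ be the set of vectors $v$ at which every two $3h$-forms compare as they do at $v^*$. It is a relatively open convex polyhedron. Two forms agree either everywhere or nowhere on $P$. By continuity, each finite entry $\Phi(v)_\ell$ agrees with a single form throughout $P$.

The coordinate $v_\ell$ is itself a form, and $\Phi(v^*)_\ell=v^*_\ell$. Hence $\Phi(v)=v$ throughout $P$. By Lemma 13, every point of $P$ is at most $v^*$. As $P$ is relatively open and contains $v^*$, this forces $P=\{v^*\}$.

So $v^*$ is the unique solution of a system of equalities between $3h$-forms. Cramer's rule gives the polynomial bound on its size.

The algorithm enumerates all vectors whose entries are infinite or rationals within this bound. It tests $v\le\Phi(v)$ using Lemma 14, and keeps the largest entry $v_{\ell_0}$ among the vectors that pass. By Lemma 13, the result is $\mathrm{OptCost}^\delta$. ∎

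## 7 Conclusion and Future Work

For a fixed perturbation bound and integer prices, optimal reachability in robust priced timed automata is PSPACE-complete with one bounded clock and undecidable with two clocks. Neither lower bound needs an environment that chooses edges.

When $\delta$ is part of the input, the same classification holds for the *conservative* semantics of [4, 7], in which a guard must hold after every perturbation. To see this, rescale time so that $\delta$ is an integer. Relaxing every bound in every guard by $\delta$ turns the excess semantics into the conservative one, and tightening every bound by $\delta$ does the converse.

Two cases are not settled here. The first is that of two-clock automata with non-negative prices, since Theorem 3 uses negative cycles and Theorem 4 uses a third clock. The second is that of one-clock automata with prices written in unary, since Theorem 5 uses exponentially large prices. Our results make no claim about the limit $\delta\to0$.
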